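\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\Sol}{\mathcal P}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\weakly}{\rightharpoonup}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily A short convergence proof for the stochastic inertial
forward-backward splitting algorithm}
\author{Claude}
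\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Rosasco, Villa and V\~u on the
almost sure weak convergence of inertial forward-backward splitting with
unbiased errors of summable conditional variance. Instead of comparing the
random iterates with a solution, we compare them with the exact iteration
restarted at a late iterate. A first exit argument shows that, with high
probability, the two sequences stay close forever, so convergence passes from
one to the other. The proof needs neither the Robbins--Siegmund lemma, nor
stochastic quasi-Fej\'er sequences, nor any martingale convergence theorem.
Multivariate inclusions are covered as well.
\end{abstract}

\section{Introduction}

Many questions in variational inequalities \cite{Tseng}, signal recovery
\cite{CW}, and evolution inclusions \cite{ABC} ask for a zero of $A+B$, where
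$A$ is maximally monotone and $B$ is cocoercive on a Hilbert space. The
standard tool for computing one is forward-backward splitting \cite{BC}, which
has preconditioned \cite{CV} and inertial \cite{LP} versions. Rosasco, Villa
and V\~u \cite{RVV} combined both features with stochastic evaluations of $B$
and proved almost sure weak convergence of the iterates. Their proof rests on
the almost-supermartingale theorem of Robbins and Siegmund \cite{RS} and on the
theory of stochastic quasi-Fej\'er sequences \cite{CP15}. The later general
frameworks \cite{CP16,CM1,CM2} are built on the same two tools.

The aim of this note is to prove the main result of \cite{RVV}, in full,
without either tool. The setting is the following.

\begin{problem}\label{prob}
We are given a real separable Hilbert space $\HH$, a number $\beta>0$, a
bounded, self-adjoint and strongly positive linear operator $U$ on $\HH$, a
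maximally monotone operator $A\colon\HH\to2^{\HH}$, and an operator
$B\colon\HH\to\HH$ satisfying
\begin{equation}\label{e:coco}
(\forall (x,y)\in\HH^2)\quad
\scal{x-y}{Bx-By}\geq\beta\scal{Bx-By}{U(Bx-By)}.
\end{equation}
We seek an element of $\Sol=\{x\in\HH\mid 0\in Ax+Bx\}$, which is assumed to be
nonempty.
\end{problem}

The proof keeps the operator theory and the probability apart. Without noise
and inertia, convergence is classical and takes a few lines. Now switch off
noise and inertia at a late time $N$. Since the exact steps are nonexpansive
and the noise is centered, the squared distance between the resulting sequence
and the true one grows, in conditional mean, only by summable amounts as long
as it is at most $1$. It starts from zero, so it is unlikely ever to become
large. Thus almost every trajectory has tails that are uniformly approximated,
to any accuracy, by exact ones, and it inherits their convergence.

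Section~\ref{s:prel} fixes the notation and proves the deterministic facts that
we need. Section~\ref{s:main} contains the theorem, its proof, and a comparison
with earlier work, including the origins of the restart idea. Coupled systems
are treated in Section~\ref{s:app}.

\section{Notation, background and preliminary results}\label{s:prel}

We write $\scal{\cdot}{\cdot}$ for the scalar product of $\HH$, $\weakly$ for
weak convergence, and $\to$ for strong convergence. Strong positivity of $U$
means that $\scal{x}{Ux}\geq\chi\|x\|^2$ for some $\chi>0$ and all $x$. The
graph of $A$ is $\gra A$. For $\gamma>0$, the resolvent
$J_{\gamma A}=(\Id+\gamma A)^{-1}$ of a maximally monotone operator is
single-valued, nonexpansive and defined on all of $\HH$ (Minty's theorem; see
\cite[Chapters 21 and 23]{BC}). This fact is needed to define the algorithm,
and it is the only result on monotone operators that the proof takes for
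granted. The operator $B$ is \emph{demiregular} at $x$ if $u_n\weakly x$ and
$Bu_n\to Bx$ together imply $u_n\to x$.

Random variables are Borel measurable maps on a probability space
$(\Omega,\FF,\PP)$. Let $u$ and $e$ be square integrable and $\HH$-valued, and
let $\mathcal G\subset\FF$ be a $\sigma$-algebra. If $u$ is
$\mathcal G$-measurable and $\E[e|\mathcal G]=0$, expanding the square gives
\begin{equation}\label{e:pyth}
\E[\|u-e\|^2|\mathcal G]=\|u\|^2+\E[\|e\|^2|\mathcal G]\quad\text{a.s.}
\end{equation}

The two lemmas below are well known, and we prove them to keep the argument
self-contained. The first is the usual change of metric, as in \cite{CV}.

\begin{lemma}\label{l:metric}
Equip $\HH$ with the equivalent scalar product
$\scal{x}{y}_{U^{-1}}=\scal{x}{U^{-1}y}$. In this space, $(UA,UB,\Id)$
satisfies the assumptions made on $(A,B,U)$ in Problem~\ref{prob}, with the
same $\beta$ and the same set $\Sol$.
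\end{lemma}

\begin{proof}
We have $\scal{x}{Ua}_{U^{-1}}=\scal{x}{a}$. Hence the bijection
$(x,a)\mapsto(x,Ua)$ matches the monotone graphs of the two spaces, and $UA$ is
maximally monotone in the new one. By the same identity, \eqref{e:coco} reads
$\scal{x-y}{UBx-UBy}_{U^{-1}}\geq\beta\|UBx-UBy\|_{U^{-1}}^2$. Finally,
$U(A+B)$ and $A+B$ have the same zeros.
\end{proof}

From now on we fix parameters
\begin{equation}\label{e:par}
0<\varepsilon<\min\{1,\beta\},\qquad
\gamma_n\in[\varepsilon,(2-\varepsilon)\beta],\qquad
\lambda_n\in[\varepsilon,1]\qquad(n\in\NN).
\end{equation}
Suppose that $U=\Id$, and put $J_n=J_{\gamma_nA}$ and $G_n=\Id-\gamma_nB$. By
\eqref{e:coco}, $B$ is $\beta^{-1}$-Lipschitz. Expanding the square and using
\eqref{e:coco} and $\gamma_n(2\beta-\gamma_n)\geq\varepsilon^3$, we also get
\begin{equation}\label{e:G}
\|G_nx-G_ny\|^2\leq\|x-y\|^2-\varepsilon^3\|Bx-By\|^2 .
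\end{equation}
The set $\Sol$ is closed, being the fixed point set of the continuous map
$J_0G_0$. An \emph{exact orbit} is a sequence $(y_n)_{n\geq N}$ in $\HH$, for
some $N\in\NN$, such that
\begin{equation}\label{e:orbit}
(\forall n\geq N)\quad y_{n+1}=(1-\lambda_n)y_n+\lambda_nJ_nG_ny_n .
\end{equation}
The second lemma is the classical forward-backward theorem \cite{CW,BC}. Its
proof ends with Opial's argument \cite{Opial}.

\begin{lemma}\label{l:exact}
Let $U=\Id$. For every exact orbit there is $\overline y\in\Sol$ such that
$y_n\weakly\overline y$ and $By_n\to B\overline y$.
\end{lemma}

\begin{proof}
Put $q_n=J_nG_ny_n$, so that $G_ny_n=q_n+\gamma_na_n$ with $a_n\in Aq_n$. Let
$z\in\Sol$. Then $G_ny_n-G_nz=(q_n-z)+\gamma_n(a_n+Bz)$, and the two summands
have nonnegative scalar product because $-Bz\in Az$. Hence
$\|q_n-z\|^2+\gamma_n^2\|a_n+Bz\|^2\leq\|G_ny_n-G_nz\|^2$. By \eqref{e:G} and
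convexity of $\|\cdot\|^2$,
\[
\|y_{n+1}-z\|^2\leq\|y_n-z\|^2
-\varepsilon^4\big(\|a_n+Bz\|^2+\|By_n-Bz\|^2\big).
\]
So $\|y_n-z\|$ converges, $a_n\to-Bz$, $By_n\to Bz$, and
$y_n-q_n=\gamma_n(a_n+By_n)\to0$.

Let $u$ be the weak limit of a subsequence of $(y_n)$. Along this subsequence,
$\beta\|By_n-Bu\|^2\leq\scal{y_n-u}{By_n-Bu}\to0$, so $Bu=Bz$. Likewise, for
each $(v,a)\in\gra A$, we have $0\leq\scal{q_n-v}{a_n-a}\to\scal{u-v}{-Bu-a}$.
By maximality, $-Bu\in Au$, that is, $u\in\Sol$. If $u'$ is another such limit,
then $\|y_n-u'\|^2-\|y_n-u\|^2$ converges, hence so does $\scal{y_n}{u-u'}$.
This gives $\scal{u}{u-u'}=\scal{u'}{u-u'}$, so $u=u'$. The bounded sequence
$(y_n)$ therefore converges weakly to $u$, and $By_n\to Bz=Bu$.
\end{proof}

\section{Main results}\label{s:main}

We now state Algorithm 3.1 and Theorem 3.2 of \cite{RVV}, and give the new
proof.

\begin{algorithm}\label{alg}
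In the setting of Problem~\ref{prob}, take parameters as in \eqref{e:par} and
inertial coefficients $\alpha_n\in[0,1-\varepsilon]$. Given square integrable
$\HH$-valued random variables $x_0,r_0,r_1,\dots$, put $x_{-1}=x_0$ and iterate
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
w_n=x_n+\alpha_n(x_n-x_{n-1})\\
p_n=J_{\gamma_nUA}(w_n-\gamma_nUr_n)\\
x_{n+1}=x_n+\lambda_n(p_n-x_n).
\end{array}
\right.
\end{equation}
\end{algorithm}

\begin{theorem}\label{t:main}
Let $(x_n)_{n\in\NN}$ be generated by Algorithm~\ref{alg}, write
$\FF_n=\sigma(x_0,\dots,x_n)$, and assume that, almost surely,
\begin{enumerate}
\item[\rm(a)] $\E[r_n|\FF_n]=Bw_n$ for every $n\in\NN$;
\item[\rm(b)] $\sum_{n\in\NN}\E[\|r_n-Bw_n\|^2|\FF_n]<+\infty$;
\item[\rm(c)] $\sup_{n\in\NN}\|x_n-x_{n-1}\|<+\infty$ and
$\sum_{n\in\NN}\alpha_n<+\infty$.
\end{enumerate}
Then there is a $\Sol$-valued random variable $\overline x$ such that
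\begin{enumerate}
\item $x_n\weakly\overline x$ a.s.;
\item $Bx_n\to B\overline x$ a.s.;
\item $x_n\to\overline x$ a.s., provided that $B$ is demiregular at
$\overline x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (iii) follows from (i) and (ii) by definition. To prove these, change
the scalar product as in Lemma~\ref{l:metric} and replace $(A,B,U,r_n)$ by
$(UA,UB,\Id,Ur_n)$. The iterates stay the same. Since $U$ is an isomorphism and
the norms are equivalent, (a)--(c), (i) and (ii) are unaffected. So we may
assume that $U=\Id$. Set
\[
e_n=r_n-Bw_n,\qquad \delta_n=\|w_n-x_n\|,\qquad
\eta_n=2\delta_n+\delta_n^2+\gamma_n^2\,\E[\|e_n\|^2|\FF_n].
\]
Then $\eta_n$ is $\FF_n$-measurable, and $\sum_n\eta_n<+\infty$ a.s.\ by (b)
and (c). For $N\in\NN$, let $(y_n^N)_{n\geq N}$ be the exact orbit with
$y_N^N=x_N$, and put $\Delta_N=\sup_{n\geq N}\|x_n-y_n^N\|$. We claim that
\begin{equation}\label{e:claim}
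\inf_{N\in\NN}\Delta_N=0\quad\text{a.s.}
\end{equation}

Fix $N$ and write $d_n=\|x_n-y_n^N\|$ for $n\geq N$. Since $J_n$ and $B$ are
Lipschitz, all the vectors involved are square integrable, and $y_n^N$ is
$\FF_N$-measurable. We have $p_n=J_n(G_nw_n-\gamma_ne_n)$, where $J_n$ and
$G_n$ are nonexpansive. So (a) and \eqref{e:pyth} yield
\begin{align*}
\E[\|p_n-J_nG_ny_n^N\|^2|\FF_n]
&\leq\E[\|G_nw_n-G_ny_n^N-\gamma_ne_n\|^2|\FF_n]\\
&\leq(d_n+\delta_n)^2+\gamma_n^2\,\E[\|e_n\|^2|\FF_n].
\end{align*}
By convexity,
$d_{n+1}^2\leq(1-\lambda_n)d_n^2+\lambda_n\|p_n-J_nG_ny_n^N\|^2$, and therefore
\begin{equation}\label{e:step}
\E[d_{n+1}^2|\FF_n]\leq d_n^2+\eta_n\quad\text{a.s.\ on }\{d_n\leq1\}.
\end{equation}

Let $0<t<1$, and let $\tau$ be the first $n\geq N$ at which $d_n>t$ or
$\eta_N+\dots+\eta_n>t^3$, with $\tau=+\infty$ if there is none. The event
$\{\tau>n\}$ belongs to $\FF_n$, and $d_n\leq1$ on it. As $d_N=0$,
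\eqref{e:step} gives, for every $m\geq N$,
\begin{equation}\label{e:stop}
\E\big[d_{\min\{\tau,m\}}^2\big]
=\sum_{n=N}^{m-1}\E\big[1_{\{\tau>n\}}(d_{n+1}^2-d_n^2)\big]
\leq\E\bigg[\sum_{n=N}^{m-1}1_{\{\tau>n\}}\eta_n\bigg]\leq t^3 .
\end{equation}
By Markov's inequality, $\PP(d_{\min\{\tau,m\}}>t)\leq t$. This event occurs
whenever $\max_{N\leq n\leq m}d_n>t$ and $\sum_{n\geq N}\eta_n\leq t^3$.
Letting $m\to\infty$, we obtain
\begin{equation}\label{e:max}
\PP(\Delta_N>t)\leq t+\PP\bigg(\sum_{n\geq N}\eta_n>t^3\bigg).
\end{equation}
The last term tends to $0$ as $N\to\infty$. Hence
$\PP(\inf_N\Delta_N>t)\leq t$, and letting $t\downarrow0$ proves
\eqref{e:claim}.

The rest is deterministic. Fix a point of the event
$\Omega_0=\{\inf_N\Delta_N=0\}$. For each $N$, Lemma~\ref{l:exact} provides
$\overline y^N\in\Sol$ with $y_n^N\weakly\overline y^N$ and
$By_n^N\to B\overline y^N$.

(i): Some $\Delta_N$ is finite, so $(x_n)$ is bounded. By weak lower
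semicontinuity of the norm, every weak subsequential limit $u$ of $(x_n)$
satisfies
\begin{equation}\label{e:close}
(\forall N\in\NN)\quad\|u-\overline y^N\|\leq\Delta_N .
\end{equation}
Since $\inf_N\Delta_N=0$, there is only one such limit $\overline x$, and it
lies in the closed set $\Sol$. Thus $x_n\weakly\overline x$. Outside
$\Omega_0$, let $\overline x$ be a fixed element of $\Sol$. The coordinates of
$\overline x$ in a countable orthonormal basis are pointwise limits of random
variables, so $\overline x$ is measurable.

(ii): Since $B$ is $\beta^{-1}$-Lipschitz, \eqref{e:close} gives, for
$n\geq N$,
\[
\|Bx_n-B\overline x\|\leq\|By_n^N-B\overline y^N\|+2\Delta_N/\beta .
\]
Let $n\to\infty$ and then take the infimum over $N$.
\end{proof}

\begin{remark}
The proof gives slightly more than the statement.
\begin{enumerate}
\item The inertial point $w_n$ only needs to be square integrable and
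$\FF_n$-measurable, with $\sum_n\|w_n-x_n\|<+\infty$ a.s. In particular,
$\alpha_n$ may be an $\FF_n$-measurable random variable, and (c) may be
weakened to $\sum_n\alpha_n\|x_n-x_{n-1}\|<+\infty$ a.s.
\item If all exact orbits converge strongly, for whatever reason, then
$x_n\to\overline x$ a.s. Indeed, on $\Omega_0$ we then have
$\limsup_n\|x_n-\overline x\|\leq2\Delta_N$ for every $N$.
\end{enumerate}
\end{remark}

\begin{remark}
We relate the argument to the literature.
\begin{enumerate}
\item The proof in \cite{RVV} runs the argument of Lemma~\ref{l:exact} on the
random iterates themselves, carrying the inertial terms and the conditional
expectations along. This creates three further tasks. Convergence of
$\|x_n-z\|$ and summability of the residuals are obtained from
\cite[Theorem 1]{RS}, and so from supermartingale convergence. The exceptional
null set, which depends on $z\in\Sol$, is made independent of $z$ by
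\cite[Proposition 2.3]{CP15}. The conditional bounds on the residuals are
turned into pathwise ones through an auxiliary sequence. None of these tasks
arises here: no solution and no residual appears in \eqref{e:step}, and the
only probabilistic step after it is \eqref{e:stop}--\eqref{e:max}.

\item Comparison with restarted exact orbits is an established method for
deterministic nonexpansive systems. It underlies the work of Passty
\cite{Passty}, the almost-orbits of Miyadera and Kobayasi \cite{MK}, and
Lemaire's stability theorem for summable errors \cite{Lemaire}; see
\cite{AP,PS} for general accounts. Our deduction of (i) from \eqref{e:claim} is
an instance of this method.

\item The closest stochastic use of restarts known to us is the proof of
\cite[Theorem 4.1]{CM2}, by Combettes and Madariaga, for the proximal point
algorithm. The hypotheses there imply $\sum_n\lambda_n\|e_n\|<+\infty$ a.s.
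Conditions (a) and (b) do not, since they allow $\|e_n\|=1/(n+1)$. What we add
is the observation that \eqref{e:claim} still holds for such errors, and that
it yields the whole of Theorem~\ref{t:main}. Noisy and noiseless trajectories
are also compared over bounded time windows in \cite{BH}, and in mean square,
for Halpern's iteration, in \cite[Lemma 4.1]{Shehu}. In continuous time,
\cite[Theorem 4.2]{GPS} likewise starts from the convergence of the noiseless
trajectories.

\item The stopping argument is the one behind Kolmogorov's maximal inequality
\cite{Kolmogorov}, in the form due to Lenglart \cite{Lenglart}. When $A=B=0$,
exact orbits are constant and \eqref{e:claim} is the Cauchy criterion. Our
proof then reduces to the classical proof that a series of independent centered
random variables with summable variances converges a.s.
\end{enumerate}
\end{remark}

\section{Application to multivariate monotone inclusions}\label{s:app}

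As in \cite{ABC} and \cite[Corollary 3.3]{RVV}, coupled systems are handled in
a product space.

\begin{corollary}
Let $\HH=\HH_1\oplus\dots\oplus\HH_K$ be a direct sum of real separable Hilbert
spaces. For $1\leq i\leq K$, let $A_i$ be maximally monotone on $\HH_i$, let
$U_i$ be a bounded, self-adjoint and strongly positive linear operator on
$\HH_i$, and let $B_i\colon\HH\to\HH_i$. Assume that $B=(B_i)_{1\leq i\leq K}$
and $U=U_1\oplus\dots\oplus U_K$ satisfy \eqref{e:coco}, and that the system
\begin{equation}\label{e:sys}
0\in A_ix_i+B_i(x_1,\dots,x_K)\qquad(1\leq i\leq K)
\end{equation}
has a solution. With parameters and random data as in Algorithm~\ref{alg},
update each component by
\[
\left\lfloor
\begin{array}{l}
w_{i,n}=x_{i,n}+\alpha_n(x_{i,n}-x_{i,n-1})\\
x_{i,n+1}=(1-\lambda_n)x_{i,n}
+\lambda_nJ_{\gamma_nU_iA_i}(w_{i,n}-\gamma_nU_ir_{i,n}).
\end{array}
\right.
\]
If the vectors $(x_{i,n})_i$, $(w_{i,n})_i$ and $(r_{i,n})_i$ satisfy
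{\rm(a)--(c)}, then {\rm(i)--(iii)} of Theorem~\ref{t:main} hold for a random
solution $\overline x$ of \eqref{e:sys}.
\end{corollary}

\begin{proof}
The operator $A\colon x\mapsto A_1x_1\times\dots\times A_Kx_K$ is maximally
monotone, as is any finite product of maximally monotone operators
\cite[Proposition 20.23]{BC}. The zeros of $A+B$ are the solutions of
\eqref{e:sys}, and $J_{\gamma_nUA}$ acts componentwise. So the iteration is
\eqref{e:alg}, and Theorem~\ref{t:main} applies.
\end{proof}

The two classes of primal-dual methods in \cite[Section 4]{RVV} are analyzed
there by reduction to Theorem~\ref{t:main}, so the present proof can be used
for them without change.

\begin{thebibliography}{99}

\bibitem{AP}
F. Alvarez and J. Peypouquet,
Asymptotic almost-equivalence of abstract evolution systems,
arXiv:0904.2157, 2009.

\bibitem{ABC}
H. Attouch, L. M. Brice\~no-Arias, and P. L. Combettes,
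A parallel splitting method for coupled monotone inclusions,
{\em SIAM J. Control Optim.}, vol. 48, pp. 3246--3270, 2010.

\bibitem{BC}
H. H. Bauschke and P. L. Combettes,
{\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, New York, 2011.

\bibitem{BH}
P. Bianchi and W. Hachem,
Dynamical behavior of a stochastic forward-backward algorithm using random
monotone operators, arXiv:1508.02845, 2015.

\bibitem{CM1}
P. L. Combettes and J. I. Madariaga,
A geometric framework for stochastic iterations, arXiv:2504.02761, 2025.

\bibitem{CM2}
P. L. Combettes and J. I. Madariaga,
Asymptotic analysis of an abstract stochastic scheme for solving monotone
inclusions, arXiv:2512.03023, 2025.

\bibitem{CP15}
P. L. Combettes and J.-C. Pesquet,
Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random
sweeping, {\em SIAM J. Optim.}, vol. 25, pp. 1221--1248, 2015.

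\bibitem{CP16}
P. L. Combettes and J.-C. Pesquet,
Stochastic approximations and perturbations in forward-backward splitting for
monotone operators, {\em Pure Appl. Funct. Anal.}, vol. 1, pp. 13--37, 2016.

\bibitem{CV}
P. L. Combettes and B. C. V\~u,
Variable metric forward-backward splitting with applications to monotone
inclusions in duality, {\em Optimization}, vol. 63, pp. 1289--1318, 2014.

\bibitem{CW}
P. L. Combettes and V. R. Wajs,
Signal recovery by proximal forward-backward splitting,
{\em Multiscale Model. Simul.}, vol. 4, pp. 1168--1200, 2005.

\bibitem{GPS}
J. G. Garrido, P. P\'erez-Aros, and M. Staudigl,
Stochastic differential inclusions driven by maximal monotone operators with
empty interiors, arXiv:2602.23145, 2026.

\bibitem{Kolmogorov}
A. Kolmogoroff,
\"Uber die Summen durch den Zufall bestimmter unabh\"angiger Gr\"o\ss en,
{\em Math. Ann.}, vol. 99, pp. 309--319, 1928.

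\bibitem{Lemaire}
B. Lemaire,
Stability of the iteration method for non expansive mappings,
{\em Serdica Math. J.}, vol. 22, pp. 331--340, 1996.

\bibitem{Lenglart}
E. Lenglart,
Relation de domination entre deux processus,
{\em Ann. Inst. H. Poincar\'e Sect. B}, vol. 13, pp. 171--179, 1977.

\bibitem{LP}
D. A. Lorenz and T. Pock,
An inertial forward-backward algorithm for monotone inclusions,
{\em J. Math. Imaging Vis.}, vol. 51, pp. 311--325, 2015.

\bibitem{MK}
I. Miyadera and K. Kobayasi,
On the asymptotic behaviour of almost-orbits of nonlinear contraction
semigroups in Banach spaces,
{\em Nonlinear Anal.}, vol. 6, pp. 349--365, 1982.

\bibitem{Opial}
Z. Opial,
Weak convergence of the sequence of successive approximations for nonexpansive
mappings, {\em Bull. Amer. Math. Soc.}, vol. 73, pp. 591--597, 1967.

\bibitem{Passty}
G. B. Passty,
Preservation of the asymptotic behavior of a nonlinear contraction semigroup by
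backward differencing, {\em Houston J. Math.}, vol. 7, pp. 103--110, 1981.

\bibitem{PS}
J. Peypouquet and S. Sorin,
Evolution equations for maximal monotone operators: asymptotic analysis in
continuous and discrete time,
{\em J. Convex Anal.}, vol. 17, pp. 1113--1163, 2010.

\bibitem{RS}
H. Robbins and D. Siegmund,
A convergence theorem for non negative almost supermartingales and some
applications, in {\em Optimizing Methods in Statistics} (J. S. Rustagi, ed.),
pp. 233--257. Academic Press, New York, 1971.

\bibitem{RVV}
L. Rosasco, S. Villa, and B. C. V\~u,
A stochastic inertial forward-backward splitting algorithm for multivariate
monotone inclusions, {\em Optimization}, vol. 65, pp. 1293--1314, 2016.
Statement numbers refer to the preprint arXiv:1507.00848.

\bibitem{Shehu}
Y. Shehu,
Adaptivity, anchoring, and the exact oracle complexity of stochastic
fixed-point iterations, arXiv:2610.00295, 2026.

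\bibitem{Tseng}
P. Tseng,
Applications of a splitting algorithm to decomposition in convex programming
and variational inequalities,
{\em SIAM J. Control Optim.}, vol. 29, pp. 119--138, 1991.

\end{thebibliography}
\end{document}
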